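\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Build}{\textnormal{\textsc{BuildSPN}}}
\newcommand{\Update}{\textnormal{\textsc{UpdateSPN}}}
\newcommand{\Revise}{\textnormal{\textsc{Revise}}}

\begin{document}

\title{Certified Data Removal in Sum-Product Networks\\ in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who withdraw their data may expect it to vanish from trained models as well. For sum-product networks, Becker and Liebig gave an exact removal algorithm, but no bound on its runtime. We present \Update, which removes and inserts points and leaves the whole stored state distributed exactly as after retraining. If splits are chosen from samples or noisy averages of fixed accuracy, and the height of the network is fixed, its expected runtime does not depend on the size of the dataset. The main tool is an efficient maximal coupling for $T$ adaptively chosen noisy sums, which removes a factor $\sqrt{T}$ from the best previous bound for unlearning such computations. A lower bound shows that, at a given accuracy, no method can change its estimates less often by more than a constant factor.
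\end{abstract}

\section{Introduction}

Laws such as the General Data Protection Regulation let individuals demand that their records be erased. A model trained on those records can still reveal them, so it has to be corrected too. The usual standard is certified removal \cite{guo}, which compares the corrected model with one trained on the remaining data. Its strongest form, 0-certified removal, asks that the two have the same distribution. Retraining meets this standard, so the real question is how much faster it can be met.

Becker and Liebig \cite{becker} raised this question for sum-product networks (SPNs) trained by \textsc{LearnSPN} \cite{gens}. Their algorithm \textsc{UnlearnSPN} revisits the decisions that involved the removed point and retrains wherever one of them changes. Their main theorem states that it is 0-certified. They prove no runtime bound. In their implementation, checking a variable split requires reading the node's data again, and the measured savings over retraining are 10--58\%. SPNs have since been trained with differential privacy \cite{heilmann}, which limits the influence of a point but does not remove it. We know of no sublinear runtime bound for exact removal in SPN structure learning.

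More is known for other models. Cao and Yang \cite{cao} unlearn by subtracting from stored sums. Ginart et al.\ \cite{ginart} stabilize $k$-means by rounding to a randomly shifted grid. Rebuilding subtrees only when needed is established for random forests \cite{brophy} and dynamic decision trees \cite{bressan}, and Tavory et al.\ \cite{tavory} separate a rarely rebuilt structure from additive parameters. Closest to our technique is the work of Ullah et al.\ \cite{ullah21}, who make training stable in total variation by sampling or by Gaussian noise, and then couple the old run with a new one. Their coupling proceeds step by step and is not maximal, a gap that they leave open. For $T$ adaptive linear queries, with noise calibrated to total variation $\rho$, Ullah and Arora \cite{ullah23} accordingly pay an $O(\sqrt{T}\rho)$ fraction of the cost of retraining. For the special case of prefix sums, the overhead drops to a logarithmic one \cite{ullah23,nguyen}.

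In this work, we reduce $O(\sqrt{T}\rho)$ to $O(\rho)$ and use this to strengthen the theorem of \cite{becker}. Consider $n$ points, $d$ variables, height at most $h$, and the size threshold $t$ of \textsc{LearnSPN}. Let choosing a split cost $c(d)$ per point, so that training takes time $O(h\,c(d)\,n)$. A split may depend arbitrarily on $m$ random points of its node. It may also depend on adaptively chosen averages, observed with Gaussian error $\alpha$, of features whose total squared norm is at most $B$. We then serve a request exactly in expected time
\begin{equation}\label{eq:intro}
O\Big(h^2\,c(d)\,\big(1+m+t+\sqrt{B}/\alpha\big)\Big).
\end{equation}
This holds for every dataset and every request if constant variables are detected through the same samples and averages. With the exact variance test of \textsc{LearnSPN}, it holds for removing a uniformly random point, with an additional term $d$ in the inner bracket. Only the choice of splits is perturbed. Weights and leaves are fitted to all the data without noise.

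\Cref{sec:spn,sec:cr} recall SPNs and certified removal. \Cref{sec:update} develops the training algorithm, the coupling and the update algorithm. \Cref{sec:lower} proves the lower bound, and \Cref{sec:conclusion} lists what remains open.

Our contributions are the following:
\begin{itemize}
\item We give a maximal coupling for adaptive noisy sums whose expected number of reruns has no overhead in $T$ (\Cref{th:revise}). This result is not specific to SPNs.
\item We prove that \Update\ is exact for the whole stored state, under removals and insertions, and runs in time \eqref{eq:intro} (\Cref{th:main} and \Cref{cor:sequence}).
\item We determine, up to a constant factor, how often estimates of $B$ averages with accuracy $\alpha$ must change under exact removal (\Cref{th:lower}). Samples and noisy sums together attain the optimum.
\end{itemize}

\section{Sum-Product Networks}\label{sec:spn}

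A dataset $X$ is a finite set of points over variables $V$. Points carry identifiers, so values may repeat, and categorical values are coded as numbers.

\begin{definition}[Sum-Product Network \cite{poon}]
A tree-shaped SPN with scope $V$ is one of the following:
\begin{itemize}
\item a leaf holding a univariate distribution, if $|V|=1$;
\item a sum node, representing a convex combination of SPNs with scope $V$;
\item a product node, representing a product of SPNs whose scopes partition $V$.
\end{itemize}
\end{definition}

In the form studied in \cite{becker}, \textsc{LearnSPN} builds such a tree from the top by applying the first of these rules that fits.
\begin{enumerate}
\item If $|V|=1$, it creates a leaf.
\item If all variables are constant on $X$, it uses a naive factorization (NF), which partitions $V$ into singletons.
\item If some variables are constant, it splits off these uninformative variables as singletons (SU).
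\item If $|X|\le t$, it uses NF.
\item Otherwise, it consults an independence analysis and a clustering algorithm, both of the user's choice. It then splits the variables (SV), splits the data (SD), or uses NF.
\end{enumerate}
NF, SU and SV create a product node and pass all of $X$ to every child. SD creates a sum node and passes cluster $X_i$ to child $i$, which has weight $|X_i|/|X|$. We store the counts and form this ratio when it is read. We assume that a leaf is determined by additive statistics that can be updated in constant time per point, as categorical and Gaussian leaves are.

\section{Certified Removal}\label{sec:cr}

An algorithm $\mathcal{U}$ is an $\epsilon$-certified removal ($\epsilon$-CR) algorithm for a learner $\mathcal{A}$ if, for all $X$ and $x\in X$, the models $\mathcal{U}(\mathcal{A}(X),x)$ and $\mathcal{A}(X\setminus\{x\})$ give every event the same probability up to a factor $e^{\epsilon}$ \cite{guo}. We take $\epsilon=0$ and, following \cite{ullah21}, also cover insertions and auxiliary data.

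A \emph{request} $(x,\eta)$ removes $x\in X$ if $\eta=-1$ and inserts $x\notin X$ if $\eta=1$. We always write $X'$ for the resulting dataset. The \emph{state} consists of the model and everything stored with it.

\begin{definition}[Exact Update]
Let $\mathcal{A}$ map datasets to random states. An algorithm $\mathcal{U}$, which uses fresh random coins, is \textbf{exact} for $\mathcal{A}$ if $\mathcal{U}(\mathcal{A}(X),x,\eta)$ and $\mathcal{A}(X')$ have the same distribution for every $X$ and every request $(x,\eta)$.
\end{definition}

As in \cite{becker,guo,ullah21,ullah23}, requests do not depend on the coins of the algorithms. We will use the coupling characterization of total variation distance \cite{thorisson}: random variables with distributions $Q$ and $Q'$ differ with probability at least $\TV(Q,Q')$, and equality is attained by some coupling, which is called \emph{maximal}.

Runtimes count real arithmetic (including rounding, exponentials and logarithms), uniform and Gaussian draws, and dictionary operations at unit cost. The state includes the contents of a dictionary, but not its layout in memory.

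\section{Remove and Insert Data in SPNs}\label{sec:update}

We first specify how the splitting step reads the data and what each node stores. We then show how to revise the noisy sums of one node after a request. Applying this revision from the root downwards gives \Update.

\subsection{Update Enabled SPNs}

\begin{definition}[Query Plan]\label{def:plan}
A query plan with budget $B$ consists of measurable maps $\varphi_i(y_{<i};z)\in\R^{\ell_i}$ for $1\le i\le T$. Here $z$ is a point, $y_{<i}=(y_1,\dots,y_{i-1})$ with $y_j\in\R^{\ell_j}$, and
\[
\sum_{i=1}^T\|\varphi_i(y_{<i};z)\|^2\le B\qquad\text{for all $y$ and $z$.}
\]
A \textbf{run} on $X$ with noise $\sigma>0$ produces the \textbf{transcript} $y=(y_1,\dots,y_T)$ by
\[
y_i=s_i(y)+\sigma\xi_i,\qquad s_i(y)=\sum_{z\in X}\varphi_i(y_{<i};z),
\]
where the $\xi_i$ are independent standard Gaussian vectors.
\end{definition}

The noise at a node should grow with the node's size, but it must not change with every request. We therefore round the size to a randomly shifted grid, as \cite{ginart} does for centroids. Every inner node draws a seed $r$, a shift $u$ and a key for each of its points, all independent and uniform on $[0,1)$. We denote this collection by $\omega$.

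\begin{definition}[View]
For a node with data $X\neq\emptyset$ and scope $V$, the view of $(X,\omega)$ consists of
\begin{itemize}
\item the set $W\subseteq V$ of variables that are constant on $X$;
\item the truth value of $|X|\le t$;
\item the scale $N$, which is the largest number $2^{j-u}\le|X|$ with $j\in\mathbb{Z}$;
\item the sample $S$ of the $\min\{m,|X|\}$ points with the smallest keys.
\end{itemize}
The \textbf{variance test} may be switched off, in which case $W=\emptyset$ by definition.
\end{definition}

Fix a positive non-increasing function $\alpha$, for example a constant. A node uses the noise $\sigma=\alpha(N)N$. Since $N\le|X|<2N$, each coordinate of $y_i/|X|$ is an empirical average plus a centered Gaussian of standard deviation at most $\alpha(N)$.

\begin{definition}[Splitting Routine]\label{def:routine}
A splitting routine deterministically selects a query plan with budget $B$ from $(V,r,N,S)$. From the same input and the transcript, it computes a \textbf{decision}. This is NF, or SV with a partition of $V$, or SD with the description of a map $g$ from points to cluster labels.

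The routine has cost $c$, where $c(j)\ge j$ and $c(j)/j$ is non-decreasing, if the following holds for every transcript. An execution on $X$, including the run, takes time $O(|X|\,c(|V|))$. From the descriptions that it produces, all vectors $\varphi_i(y_{<i};z)$ and the label $g(z)$ of any one point $z$ can be written down in total time $O(c(|V|))$.
\end{definition}

\Cref{alg:build} is \textsc{LearnSPN} with such a routine in rule 5 and with a bound $h\ge1$ on the height. A cluster may be empty. Its child is then the empty state $\bot$, which has weight zero and is not stored.

\begin{algorithm}[ht]
\caption{\Build$(X,V,h)$}\label{alg:build}
\begin{algorithmic}[1]
\IF{$X=\emptyset$} \RETURN $\bot$ \ENDIF
\IF{$|V|=1$} \RETURN the leaf fitted to $X$ \ENDIF
\STATE draw $\omega$ and compute the view
\STATE\label{line:decide} decide: NF if $h=1$ or $W=V$; else SU if $W\ne\emptyset$; else NF if $|X|\le t$; else execute the splitting routine with $\sigma=\alpha(N)N$
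\STATE\label{line:children} independently call \Build$(X_i,V_i,h-1)$ for each child $(X_i,V_i)$ of the decision
\RETURN the node with these children
\end{algorithmic}
\end{algorithm}

Every node stores pointers to its points. An inner node also stores $\omega$, the view, the largest key in $S$, the size $|X|$, the sum and the sum of squares of each variable, and the decision. If the routine was executed, it further stores $y$, the exact sums $s_i(y)$ and the descriptions of the queries. Otherwise, we regard $y$ as empty. For given $V$ and $h$, all of this is a function of $(X,\omega,y)$.

\textbf{Arbitrary subroutines.} With $T=0$, any clustering algorithm and any independence analysis can be applied to $S$. For $m\ge|X|$ and $h\ge|X|+|V|$, this recovers the learner of \cite{becker}.

\textbf{Subroutines that use all points.} Let the data lie in $[0,1]^d$. Take $m=2$ and use $S$ as the initial centers for $I$ iterations of noisy 2-means \cite{blum}. In each iteration, the query places the vector $(1,z)$ in the block of the center nearest to $z$. The new centers are the noisy sums divided by the noisy counts, and a center stays in place if its noisy count is not positive. One more query, $(1,z)(1,z)^\top$, estimates all variances and covariances, and all pairwise contingency tables of binary variables. Thresholding the resulting pairwise statistics gives the dependency graph. Here
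\begin{equation}\label{eq:example}
B=I(d+1)+(d+1)^2,\qquad c(j)=Ij+j^2.
\end{equation}
Since SU is a special case of SV, this routine can also take over the variance test by splitting off the variables of small estimated variance.

\begin{proposition}\label{prop:build}
For every outcome of \Build$(X,V,h)$, the data $X_v$ and scopes $V_v$ of the nodes $v$ satisfy
\[
\sum_v|X_v|\,c(|V_v|)\le(h+1)\,|X|\,c(|V|).
\]
Hence building, storing or erasing the state costs $O(h\,|X|\,c(|V|))$.
\end{proposition}

\begin{proof}[Proof of \Cref{prop:build}]
Fix a point and one of the at most $h+1$ depths. The nodes of this depth that contain the point have disjoint scopes, because a sum node passes the point to one child and a product node partitions its scope. As $c(j)/j$ is non-decreasing, their values $c(|V_v|)$ add up to at most $c(|V|)$. Summing over points and depths gives the inequality. A single node costs $O(|X_v|\,c(|V_v|))$, where $S$ is found by linear-time selection.
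\end{proof}

\subsection{Revising a Transcript}

Fix a query plan, a noise level $\sigma$, a dataset $X$ and a request $(x,\eta)$. We have a transcript for $X$ and want one for $X'$. If $B=0$, nothing needs to be done, so let $\mu=\sqrt{B}/\sigma>0$. Define
\begin{gather*}
\delta_i(y)=\eta\,\varphi_i(y_{<i};x),\qquad
a(y)=\frac1{\sigma^2}\sum_i\langle y_i-s_i(y),\delta_i(y)\rangle,\\
b(y)=\frac1{\sigma^2}\sum_i\|\delta_i(y)\|^2\le\mu^2,\qquad
L(y)=a(y)-\frac{b(y)}2 .
\end{gather*}
For $\lambda\in\R$, a \emph{$\lambda$-run} generates $y_i=s_i(y)+\lambda\delta_i(y)+\sigma\xi_i$ for $i=1,\dots,T$. Let $f_\lambda$ be the density of its transcript. Then $f_0$ belongs to a run on $X$ and $f_1$ to a run on $X'$. A $\lambda$-run costs as much as an ordinary run, since only the weight of $x$ differs.

The textbook maximal coupling \cite{thorisson,jacob} keeps $y$ with probability $\min\{1,f_1(y)/f_0(y)\}$. Otherwise, it samples from the density proportional to $(f_1-f_0)_+$ by rejection from $f_1$. For unlearning, this gains nothing. With $\tau=\TV(f_0,f_1)$, the second case has probability $\tau$ and needs $1/\tau$ proposals on average, so the expected cost is one full run.

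We instead propose from $f_{1+\kappa}$ for a large $\kappa$. For a removal, this means training with the \emph{negative} weight $-\kappa$ on $x$. Exponentially tilted proposals are a standard device in rejection sampling. The point here is that reweighting $x$ produces a suitable tilt of the whole adaptive transcript. Set
\[
(\kappa,M)=\begin{cases}\big(1/\mu,\ \mu e^{(\mu-1)/2}\big),&\text{if }\mu\le1,\\ (0,\,1),&\text{if }\mu>1,\end{cases}
\]
and
\[
\mathrm{acc}(y)=\frac1M\big(1-e^{-L(y)}\big)_+\exp\Big(-\kappa L(y)+\frac{\kappa(\kappa+1)}2\,b(y)\Big).
\]

\begin{algorithm}[ht]
\caption{\Revise}\label{alg:revise}
\begin{algorithmic}[1]
\REQUIRE transcript $y$ for $X$ with its exact sums $s_i(y)$; request $(x,\eta)$
\ENSURE transcript for $X'$
\STATE\label{line:keep} with probability $\min\{1,e^{L(y)}\}$, \textbf{return} $y$
\LOOP
\STATE draw $y'$ by a fresh $(1+\kappa)$-run
\STATE with probability $\mathrm{acc}(y')$, \textbf{return} $y'$
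\ENDLOOP
\end{algorithmic}
\end{algorithm}

Line~\ref{line:keep} of \Cref{alg:revise} evaluates the queries at $x$ only. Whichever transcript is returned, its exact sums over $X'$ are available as $s_i+\delta_i$.

\begin{theorem}\label{th:revise}
We have $0\le\mathrm{acc}\le1$. If $y$ has density $f_0$, then
\begin{enumerate}
\item the output of \Revise\ has density $f_1$;
\item the output differs from $y$ with probability exactly $\tau=\TV(f_0,f_1)$, which is the least possible;
\item both $\tau$ and the expected number of runs are at most $M\le\min\{1,\sqrt{B}/\sigma\}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \Cref{th:revise}]
\textbf{Density ratios.} Both $s_i(y)$ and $\delta_i(y)$ depend only on $y_{<i}$. The chain rule therefore gives
\[
f_\lambda(y)=\prod_{i=1}^T(2\pi\sigma^2)^{-\ell_i/2}\exp\Big(-\frac{\|y_i-s_i(y)-\lambda\delta_i(y)\|^2}{2\sigma^2}\Big).
\]
Expanding the squares and dropping the argument $y$, we obtain
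\begin{equation}\label{eq:ratios}
\frac{f_\lambda}{f_0}=e^{\lambda a-\lambda^2b/2},\qquad
\frac{f_1}{f_0}=e^{L},\qquad
\frac{f_{1+\kappa}}{f_1}=e^{\kappa L-\kappa(\kappa+1)b/2}.
\end{equation}
In particular,
\begin{equation}\label{eq:acc}
\mathrm{acc}\cdot f_{1+\kappa}=(f_1-f_0)_+/M.
\end{equation}

\textbf{The proposal dominates the residual.} We show that $(f_1-f_0)_+\le Mf_{1+\kappa}$ everywhere. For $\mu>1$, this reads $(f_1-f_0)_+\le f_1$. For $\mu\le1$, we use $(1-e^{-L})_+\le L_+$ and $(\kappa L)_+\le e^{\kappa L-1}$ to get
\[
(f_1-f_0)_+\le f_1L_+\le\frac{f_1e^{\kappa L-1}}{\kappa}
=\frac{e^{\kappa(\kappa+1)b/2-1}}{\kappa}\,f_{1+\kappa}.
\]
Since $\kappa=1/\mu$ and $b\le\mu^2$, we have $\kappa(\kappa+1)b\le1+\mu$. The last coefficient is thus at most $\mu e^{(\mu-1)/2}=M$. By \eqref{eq:acc}, this proves $\mathrm{acc}\le1$, and integrating proves $\tau\le M$.

\textbf{Distribution and cost.} Line~\ref{line:keep} contributes $\min\{f_0,f_1\}$ to the output density, so the loop is entered with probability $\tau$. If $\tau=0$, we are done. Otherwise, by \eqref{eq:acc}, each trial succeeds with probability $\tau/M$, and the accepted transcript has density $(f_1-f_0)_+/\tau$. The output density is therefore
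\[
\min\{f_0,f_1\}+(f_1-f_0)_+=f_1,
\]
and the expected number of runs is $\tau\cdot M/\tau=M$. The loop is entered only if $L(y)<0$ and returns only transcripts with $L>0$. Hence the output differs from $y$ with probability exactly $\tau$.
\end{proof}

The bound is within a small constant of $\tau$ whenever $x$ exhausts the budget. Indeed, if $b\equiv\mu^2$, then integrating the first identity of \eqref{eq:ratios} shows that $a\sim\mathcal{N}(0,\mu^2)$ under $f_0$. So $\tau$ equals the distance between $\mathcal{N}(0,1)$ and $\mathcal{N}(\mu,1)$, and $M/\tau\to\sqrt{2\pi/e}\approx1.52$ as $\mu\to0$. Calibrating the noise to a small worst-case distance $\rho$ thus means $\mu=\Theta(\rho)$, and \Revise\ then needs $O(\rho)$ runs in expectation for every $T$.

The factor $\sqrt{T}$ in \cite{ullah21,ullah23} is not an artifact of their analysis. Consider the $T$ queries $\varphi_i\equiv1$ with $\sigma\ge1$. Testing each answer separately fails independently with probability $\Theta(1/\sigma)$ per step, and so with probability $\Theta(\min\{1,T/\sigma\})$ overall. \Revise\ needs at most $\sqrt{T}/\sigma$ runs in expectation.

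\subsection{UpdateSPN}

Like \textsc{UnlearnSPN}, \Cref{alg:update} descends while the decisions survive and rebuilds below the first one that does not. Unlike \textsc{UnlearnSPN}, it can usually confirm a decision without reading the other points of the node.

\begin{algorithm}[ht]
\caption{\Update}\label{alg:update}
\begin{algorithmic}[1]
\REQUIRE state for $(X,V,h)$; request $(x,\eta)$
\ENSURE state for $(X',V,h)$; everything that is replaced is erased
\IF{$X=\emptyset$ or $X'=\emptyset$} \RETURN \Build$(X',V,h)$ \ENDIF
\STATE update the stored points, the size and the statistics of each variable
\IF{$|V|=1$} \RETURN the leaf \ENDIF
\STATE obtain $\omega'$ from $\omega$ by erasing the key of $x$ (removal) or drawing it (insertion)
\IF{the views of $(X,\omega)$ and $(X',\omega')$ differ}
\STATE compute the new view and repeat line~\ref{line:decide} of \Build\ on $X'$ with fresh noise
\ELSIF{the splitting routine was executed at this node}
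\STATE replace $y$ by the output of \Revise, and store its queries and its exact sums over $X'$
\STATE if $y$ was changed, recompute the decision
\ENDIF
\IF{the decision was recomputed and differs from the old one}
\STATE replace all children by repeating line~\ref{line:children} of \Build\ on $X'$
\ELSE
\STATE call \Update\ on child $g(x)$ if the decision is SD, and on all children otherwise
\ENDIF
\RETURN the node with its children
\end{algorithmic}
\end{algorithm}

We first prove exactness, which needs no restriction on $m$, $B$ or $\alpha$, and then bound the runtime.

\begin{proposition}\label{prop:exact}
\Update\ is exact for \Build, with or without the variance test.
\end{proposition}

\begin{proof}[Proof of \Cref{prop:exact}]
We use induction on $h$, where $h=0$ occurs only for $|V|=1$.

\textbf{Base cases.} If $X$ or $X'$ is empty, the algorithm calls \Build. If $|V|=1$, the state is a function of the data and is updated correctly by additivity.

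\textbf{Induction step, the root.} Erasing or adding one independent key gives $\omega'$ the distribution that \Build\ uses on $X'$. Condition on $(\omega,\omega')$. The old transcript $y$ is then still distributed as in \Build\ on $(X,\omega)$. We claim that the new transcript $y'$ is distributed as in \Build\ on $(X',\omega')$.

If the views differ, this holds by construction. If they agree, then the routine is executed either for both datasets or for neither. In the first case, the query plan and $\sigma$ are the same for both, because $r$ is unchanged, and \Cref{th:revise} applies. In the second case, both transcripts are empty. So $(\omega',y')$ has the required distribution. Everything else stored at the root is the same function of $(X',\omega',y')$ as in \Build.

\textbf{Induction step, the children.} Condition on $(\omega,y,\omega',y')$. The update of the root does not read the children. They are therefore still independent, with the distributions \Build$(X_i,V_i,h-1)$ given by the old decision. If the decision changes, they are replaced by independent calls to \Build\ for the new one.

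Otherwise, the scopes stay the same. The data of a child changes, namely by the request $(x,\eta)$, exactly when the algorithm recurses into it. By the induction hypothesis, each such child obtains the distribution \Build$(X_i',V_i,h-1)$, and the other children already have it. The children stay independent, because the calls use separate coins.

In both cases, the conditional distribution of the new children is the one that \Build\ prescribes for $(X',\omega',y')$. It does not otherwise depend on $(\omega,y)$, which completes the proof.
\end{proof}

\begin{theorem}\label{th:main}
Fix a splitting routine with sample size $m$, budget $B$ and cost $c$. Let $|V|=d$ and $|X|,|X'|\le n$, and put
\[
K=1+m+t+\sqrt{B}/\alpha(n).
\]
Then \Update\ is exact for \Build, and its expected runtime on the state \Build$(X,V,h)$ is
\begin{enumerate}
\item $O(h^2c(d)K)$ for every $X$ and every request, if the variance test is off;
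\item $O(h^2c(d)(K+d))$ for every $X$ and the removal of a uniformly random $x\in X$, if it is on.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \Cref{th:main}]
Exactness is \Cref{prop:exact}. For the runtime, fix the request.

\textbf{One call.} Consider a call at a node $v$ with old data $X_v$ and new data $X'_v$. Whether this call occurs, and with which data and scope, is determined by the values $(\omega,y)$ of the proper ancestors of $v$ and the coins used to update them. Conditioned on these, the state at $v$ is distributed as an output of \Build. We bound the conditional expected cost of the call, leaving out its recursive calls.

A call at a leaf costs $O(1)$. If $X_v$ or $X_v'$ is empty, the other has one point, and the call costs $O(h\,c(|V_v|))$. So let $|V_v|>1$ and $\nu=\max\{|X_v|,|X_v'|\}\ge2$.

A change of the view is detected in time $O(|V_v|)$. Indeed, a variable is constant exactly when its variance is zero, and the stored sums give the variance. The sample changes under a removal exactly when $x\in S$. It changes under an insertion exactly when $|X_v|<m$ or the new key is below the largest key in $S$. Line~\ref{line:keep} of \Revise, the update of the sums and the evaluation of $g(x)$ take time $O(c(|V_v|))$.

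All remaining work is caused by one of three \emph{events}: a change of the view, a run inside \Revise, or a change of the transcript by \Revise. By \Cref{def:routine} and \Cref{prop:build}, each event costs $O(h\,\nu\,c(|V_v|))$ for every outcome, including the comparison of decisions and any rebuilding of the children.

\textbf{Counting events.} The four parts of the view behave as follows.
\begin{itemize}
\item Call $x$ \emph{pivotal} at $v$ if $W$ changes, and let $\chi_v\in\{0,1\}$ indicate this.
\item The size test changes only if $\nu\le t+1$, so the indicator of a change is at most $(t+1)/\nu$.
\item The scale changes exactly when $\mathbb{Z}-u$ meets the interval $(\log_2(\nu-1),\log_2\nu]$. This has probability $-\log_2(1-1/\nu)\le2/\nu$.
\item The sample changes exactly when $x$ has one of the $m$ smallest of the $\nu$ keys. This has probability at most $m/\nu$.
\end{itemize}
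If the view is unchanged, then $\nu/2<N\le n$, and so $\sigma\ge\alpha(n)\nu/2$. We apply \Cref{th:revise} conditionally on $(\omega,\omega')$. It bounds both the expected number of runs and the probability of a new transcript by $2\sqrt{B}/(\alpha(n)\nu)$.

Altogether, the expected number of events is at most $\chi_v+4K/\nu$. The conditional expected cost of the call is therefore
\[
O\big(h\,c(|V_v|)\,(K+\chi_v\nu)\big).
\]

\textbf{Summing over calls.} Calls at the same depth have disjoint scopes. As in \Cref{prop:build}, the values $c(|V_v|)$ of all calls thus add up to at most $(h+1)c(d)$ for every outcome. The terms without $\chi_v$ contribute $O(h^2c(d)K)$. If the variance test is off, no point is pivotal, which proves the first bound.

\textbf{Pivotal points.} For a removal, we have $\nu=|X_v|$. The remaining cost is then $O(h)$ times the expectation of
\[
R(x)=\sum_{v:\ x\in X_v\text{ is pivotal at }v}|X_v|\,c(|V_v|),
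\]
where $v$ ranges over the inner nodes of the old network with $|X_v|\ge2$. Suppose that a variable is not constant on $X_v$. If $|X_v|\ge3$, there is at most one point whose removal makes it constant, and if $|X_v|=2$, there are two. Each node thus has at most $2d$ pivotal points. By \Cref{prop:build},
\[
\frac1{|X|}\sum_{x\in X}R(x)\le\frac{2d}{|X|}\sum_v|X_v|\,c(|V_v|)\le2d(h+1)c(d)
\]
for every outcome. This proves the second bound.
\end{proof}

\begin{corollary}\label{cor:sequence}
\Update\ is 0-CR. After any fixed sequence of removals and insertions, the state is distributed as that of \Build\ on the current dataset. The same holds for any function of the state, such as the pruned network. If the variance test is off and the dataset never exceeds $n$ points, each request in the sequence takes expected time $O(h^2c(d)K)$.
\end{corollary}

\begin{proof}[Proof of \Cref{cor:sequence}]
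Exactness concerns the whole state, so the output of one update meets the hypothesis of \Cref{th:main} for the next. The claims follow by induction on the number of requests.
\end{proof}

For the routine \eqref{eq:example} and a constant $\alpha\le1$, the bound is
\[
O\Big(h^2(Id+d^2)\big(t+\sqrt{Id+d^2}/\alpha\big)\Big),
\]
whereas training takes time $O(h(Id+d^2)n)$. With $h=O(\log n)$ and all other parameters fixed, a request costs $O(\log^2n)$. One may also choose $\alpha(N)=N^{-1/2}$, which makes the noise at every node of the same order as the worst-case sampling error of its averages. A request then costs $O(\sqrt{n}\log^2n)$.

\section{A Lower Bound}\label{sec:lower}

Rebuilding is triggered when the estimates at a node change. We now show that no other way of estimating averages makes such changes substantially rarer. Consider the task of estimating the mean $\bar X$ of a dataset $X$ with values in $\{0,1\}^B$ such that
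\begin{equation}\label{eq:accuracy}
\E\|\mathcal{A}(X)-\bar X\|^2\le\alpha^2B,
\end{equation}
where $\alpha\le1$ is now a number.

Our nodes can do this in two ways. First, the mean of a sample of size $m=\lceil\alpha^{-2}\rceil$ satisfies \eqref{eq:accuracy}, and a removal changes it with probability $O(1/(\alpha^2|X|))$.

Second, we can ask the query $(1,z)$ with $\sigma=\beta N$. We divide each noisy sum by the noisy count and clip the result to $[0,1]$. By Chebyshev's inequality, the noisy count is at least $|X|/2$ except with probability $4\beta^2$. When it is, the error in a coordinate is at most $2\beta(|\xi|+|\xi'|)$ for two standard Gaussians $\xi,\xi'$. The mean squared error per coordinate is thus at most $20\beta^2$, so $\beta=\alpha/5$ gives \eqref{eq:accuracy}. By the count of events in the proof of \Cref{th:main}, a removal changes this estimate with probability $O(\sqrt{B}/(\alpha|X|))$.

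The better of these two methods is optimal. The same trade-off appears as an upper bound for convex risk minimization in \cite{ullah21}. The lower bounds given there either assume a bounded output density or do not grow with the dimension. Our proof adapts the correlation argument behind fingerprinting lower bounds in differential privacy \cite{bun,dwork}, and combines it with a second moment estimate.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Let $B\ge1$ and $n\ge2$ be integers and $0<\alpha\le1/12$. Let $\mathcal{A}$ be any randomized algorithm that satisfies \eqref{eq:accuracy} on all non-empty datasets of at most $n$ points. Then there are a dataset $X$ with $n/4\le|X|\le n$ and a point $x\in X$ such that
\[
\TV\big(\mathcal{A}(X),\mathcal{A}(X\setminus\{x\})\big)\ge c_0\min\Big\{1,\frac{\sqrt{B}}{\alpha n},\frac1{\alpha^2n}\Big\}.
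\]
Hence every 0-CR algorithm for $\mathcal{A}$ changes the estimate with at least this probability when it removes $x$.
\end{theorem}

\begin{proof}[Proof of \Cref{th:lower}]
Let $q=\lfloor\min\{n,\sqrt{B}/\alpha,\alpha^{-2}\}\rfloor\ge2$ and $k=\lfloor n/q\rfloor$. Then
\begin{equation}\label{eq:q}
\alpha^2\le B/q^2\qquad\text{and}\qquad\alpha^2\le1/q.
\end{equation}
Draw $p$ uniformly from $[0,1]^B$. Given $p$, draw $z_1,\dots,z_q\in\{0,1\}^B$ independently from the product distribution with mean $p$. Let $Z$ contain $k$ copies of each $z_j$, with fixed identifiers. Draw $J\in\{1,\dots,q\}$ uniformly and independently, and let $Z^-$ be $Z$ without the $k$ copies of $z_J$. With $\Delta=z_J-\bar Z^-$, we have
\[
\bar Z-\bar Z^-=\frac{\Delta}{q}\qquad\text{and}\qquad\Delta=\frac{q}{q-1}(z_J-\bar Z).
\]
Given $(p,Z,J)$, let $(\theta,\theta^-)$ be a maximal coupling of $\mathcal{A}(Z)$ and $\mathcal{A}(Z^-)$. Write $e=\theta-\bar Z$ and $e^-=\theta^--\bar Z^-$. The conditional distribution of $e$ depends only on $Z$, and that of $e^-$ only on $Z^-$. We study
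\[
D=\langle\theta-\theta^-,\Delta\rangle=\langle e,\Delta\rangle-\langle e^-,\Delta\rangle+\|\Delta\|^2/q .
\]

\textbf{First moment.} The index $J$ is independent of $(p,Z,e)$, and $\sum_j(z_j-\bar Z)=0$. Hence $\E\langle e,\Delta\rangle=0$. Each coordinate satisfies $\E[p_l(1-p_l)]=1/6$, so
\[
\E\|\Delta\|^2=\frac B6\Big(1+\frac1{q-1}\Big)\ge\frac B6.
\]
Given $(J,Z^-)$, the vector $z_J$ is independent of $e^-$ and has independent coordinates. By Laplace's rule of succession, coordinate $l$ has mean $((q-1)\bar Z^-_l+1)/(q+1)$. The conditional mean of $\Delta$ thus has coordinates $(1-2\bar Z_l^-)/(q+1)$ and norm at most $\sqrt{B}/q$. With \eqref{eq:accuracy}, this gives $|\E\langle e^-,\Delta\rangle|\le\alpha B/q$. Therefore
\[
\E D\ge\frac{B}{6q}-\frac{\alpha B}{q}\ge\frac{B}{12q}.
\]

\textbf{Second moment.} We always have $\|\Delta\|^2/q\le B/q$. Given $(J,Z^-)$, the coordinates of $\Delta$ are independent with variance at most $1/4$. So \eqref{eq:accuracy} and \eqref{eq:q} yield
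\[
\E\langle e^-,\Delta\rangle^2\le\alpha^2B\Big(\frac14+\frac{B}{q^2}\Big)\le\frac{2B^2}{q^2}.
\]
Let $G$ be the $q\times B$ matrix with rows $z_j-p$. Given $p$, its entries are independent, centered and bounded by $1$ in absolute value. For such a matrix and every $\gamma>0$, the operator norm is at most $C(\sqrt q+\sqrt B+\gamma)$ with probability at least $1-2\exp(-\gamma^2)$, where $C$ is an absolute constant \cite[Theorem 4.4.5]{vershynin}. Hence $\E\|G\|^2=O(q+B)$. A sum of squared deviations is smallest around the mean, so
\[
\sum_j\langle e,z_j-\bar Z\rangle^2\le\sum_j\langle e,z_j-p\rangle^2\le\|G\|^2\|e\|^2.
\]
We average over $J$, apply \eqref{eq:accuracy} conditionally on $(p,Z)$, and then use \eqref{eq:q}:
\[
\E\langle e,\Delta\rangle^2\le\frac4q\,\alpha^2B\,\E\|G\|^2=O\Big(\alpha^2B+\frac{\alpha^2B^2}{q}\Big)=O\Big(\frac{B^2}{q^2}\Big).
\]
Together, the three bounds give $\E D^2=O(B^2/q^2)$.

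\textbf{Conclusion.} By the Cauchy--Schwarz inequality,
\[
P(\theta\ne\theta^-)\ge P(D\ne0)\ge\frac{(\E D)^2}{\E D^2}\ge c_1
\]
for an absolute constant $c_1>0$. The coupling is maximal, so some outcome of $(Z,J)$ has $\TV(\mathcal{A}(Z),\mathcal{A}(Z^-))\ge c_1$. Remove the $k$ copies of $z_J$ one at a time. By the triangle inequality, one of these removals has distance at least $c_1/k\ge c_1q/n$. All datasets on the way have between $(q-1)k\ge n/4$ and $n$ points. Since $q$ is at least half of the minimum that defines it, the claim holds with $c_0=c_1/2$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We showed that exact removal in SPNs is compatible with an expected runtime that depends on the number of points only through the height of the network and the chosen accuracy. The guarantee extends that of \cite{becker} to the whole stored state and to sequences of removals and insertions. It rests on a maximal coupling that applies to any algorithm which reads its data through bounded sums with Gaussian noise.

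Several questions remain open. Our runtime bound is sublinear only when splits are chosen from samples or noisy sums, and we have not measured how this affects the likelihood on real data. \Cref{th:lower} concerns how often estimates change and is not a lower bound on time, so the factor $h^2c(d)$ may be improvable. Finally, requests that depend on earlier published models \cite{gupta} are outside our guarantee, and it would be interesting to know what exactness costs in that setting.

\end{document}
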